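# Dynamic Maximal Matching in Clique Networks: Square-Root Update Time for Large Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $k$ players can maintain a maximal matching of a vertex-partitioned $n$-node graph under batches of at most $\ell$ edge updates, when each link carries $O(\beta\log n)$ bits per round. Li, Robinson, and Zhu proved that an adaptive adversary can force $\Omega\big(\frac{\ell}{\beta k\log n}\big)$ rounds, provided that $\ell\le n/2k$ and $k\le\sqrt n/\log n$. We ask whether the cost stays linear in $\ell$ for larger batches, and show that it does not.

For any given $\ell$ between $n/k$ and $nk$, we obtain an update time of $\tilde O\big(1+\frac{\sqrt{\ell n}}{\beta k^{3/2}}\big)$ rounds with high probability against the adaptive adversary. The bound holds for every batch if the graph is initially empty, and after a warm-up period otherwise. It improves on the known bounds by a factor of up to $\sqrt k$, ignoring logarithms.

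The bound is optimal up to polylogarithmic factors among algorithms in which, for each edge, some player knows that edge and which of its endpoints are matched. For unrestricted algorithms we prove no matching lower bound. We show instead that a polynomial improvement would give a static protocol that is polynomially cheaper than both collecting all edges and broadcasting all vertex states.

## 1 Introduction

A distributed system that receives many graph updates at once may hope to pay less per update than if they arrived one by one. For maximal matching, Li, Robinson, and Zhu [17] showed that such savings are limited. An adversary who knows where the vertices are stored can choose $\ell$ updates so that a single player has to learn $\Omega(\ell)$ bits. Their argument stops at $\ell=n/2k$, roughly where that player runs out of vertices. The known upper bounds, however, keep growing linearly until $\ell=n$, where one may as well recompute the matching. This suggests the following question:

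> *What does a batch cost once it contains more updates than a player has vertices?*

**The $k$-Clique Message Passing Model.** We work in the model of [17]. Players $P_1,\dots,P_k$ are pairwise connected and communicate in synchronous rounds. A *word* consists of $O(\log n)$ bits, and each link carries $\beta\ge1$ words per round. Local computation and memory are unrestricted, and the players have private randomness.

Each vertex has an ID in $[n]$ and is permanently *hosted* by one player, who knows its neighbors and their hosts. As in [17], we have $k\le n$ and $k=\Omega(\log^4n)$. From the latter we only use that $k$ exceeds a large constant. Logarithms are binary, and $\tilde O$ hides factors polylogarithmic in $n$.

**Adversary and Input Assignment.** We consider the *adaptive adversary*. It picks any *balanced* partition, in which each player hosts $\Omega(n/k)$ and $O(\frac nk\log n)$ vertices. It may inspect the memory of all players before choosing each batch. We write $N$ for the largest number of vertices at one player, so that $n/k\le N=O(\frac nk\log n)$.

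**Initialization and Update Time.** A batch inserts or deletes at most $\ell$ edges, and we assume that the players know the bound $\ell$. Each change is reported to the hosts of both endpoints. The players must then restore a maximal matching, with every host knowing the partners of its vertices. An unmatched vertex is called *free*.

The *update time* is the number of rounds spent on one batch, without amortization. The *initialization time* is the number of rounds spent before the first batch. "With high probability" (w.h.p.) always refers to $n$.

**Witnesses.** The algorithm of [17] is built around the following property, which holds after each update.

**Invariant 1.** *For every edge, both of its hosts know which of its endpoints are matched.*

We relax this property as follows.

**Invariant 2.** *For every edge, some player knows the edge and knows which of its endpoints are matched. We call this player a witness of the edge.*

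Formally, each player ends an update by locally listing some edges, with a label "matched" or "free" on each endpoint. The update is successful if the matching is maximal, all listed edges and labels are correct, and each edge is listed by the players that the invariant asks for. Neither invariant restricts how messages are encoded.

### 1.1 Our Contributions

Our bounds are expressed in terms of

$$F=\min\Big\{\ell,\ \sqrt{\ell n/k},\ n\Big\}.$$

The three terms attain the minimum for $\ell\le n/k$, for $n/k\le\ell\le nk$, and for $\ell\ge nk$, respectively. We first bound from below what each invariant costs.

**Theorem 1.** *Fix any balanced partition, and suppose that $F\ge C_0k\log n$ for a sufficiently large constant $C_0$. Consider a randomized algorithm that starts on the empty graph and, with probability at least $2/3$, successfully handles any batch of at most $\ell$ updates within $T$ rounds.*

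1. *If it maintains Invariant 2, then $T=\Omega\big(\frac{F}{\beta k\log n}\big)$.*
2. *If it maintains Invariant 1, then $T=\Omega\big(\frac{\min\{\ell,n\}}{\beta k\log n}\big)$.*

*Both statements allow shared randomness and an arbitrarily long initialization.*

Under Invariant 1, the linear growth therefore continues up to $\ell=n$. Our main result is that the smaller bound in Part 1 can be attained.

**Theorem 2.** *Suppose that the graph is initially empty. There are randomized algorithms that always output a maximal matching, maintain Invariant 2, have initialization time $O(1)$, and w.h.p. achieve the following update times against the adaptive adversary:*

1. *$T=O\big(\frac{\sqrt{\ell N}}{\beta k}\log^4n+\log^3n\big)$, if $N\le\ell\le nk$;*
2. *$T=O\big(\big\lceil\frac{\min\{\ell,n\}}{\beta k}\big\rceil\log n\big)$, for every $\ell$.*

*In particular, $T=\tilde O\big(1+\frac F{\beta k}\big)$ is achievable for every $\ell$.*

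*If the initial graph has $m>0$ edges, the initialization time is $O(\lceil\frac n{\beta k}\rceil\log n)$ w.h.p., and the second bound is unchanged. The first bound holds after $\lceil\max\{m,n\}/\ell\rceil$ warm-up batches, each of which takes at most the sum of the two bounds. These batches may be empty, so the warm-up can also be made part of the initialization.*

Part 2 is a simple baseline, and the contribution is Part 1. The following table compares the bounds for $\ell=n$ and $\beta=1$, up to polylogarithmic factors and additive terms.

| Method | Update time |
|---|---|
| Adaptive algorithm of [17] | $n/\sqrt k$ |
| Recomputing the matching, or sending every update to all players [17] | $n/k$ |
| Theorem 2 | $n/k^{3/2}$ |

For example, $n^{2/3}$ players can process $n$ adaptive updates in polylogarithmic time, while the other methods need at least about $n^{1/3}$ rounds. Theorem 2 also shows that the condition $\ell\le n/2k$ in the lower bound of [17] cannot, in general, be relaxed by more than a polylogarithmic factor.

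Our results have two limitations besides the warm-up. First, the players store copies of edges that they do not host, so we do not retain the memory bound of [17]. Second, our algorithm is proved optimal only under Invariant 2. In Section 4 we relate the unrestricted case to the communication cost of static maximal matching.

### 1.2 Related Work

With a random partition and $\beta=1$, our setting is the $k$-machine model [14]. Gilbert and Li [11] maintain a minimum spanning tree in that model under batches of $O(k)$ updates. Robinson and Zhu [20] continue the work of [17] and maintain a $2/3$-approximate matching under batches of insertions, in time linear in $\ell$. Batch-dynamic algorithms are also known for the congested clique [9] and the MPC model [18]. We know of no earlier algorithm for our problem that beats $\min\{\ell,n\}/(\beta k)$ by a polynomial factor against the adaptive adversary.

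Parallel algorithms maintain a maximal matching with polylogarithmic [10] or constant [5] amortized work per update against an oblivious adversary. The sequential algorithms of [4, 7] withstand an adaptive adversary with polynomial amortized update time. Simulating such an algorithm in our model meets an additional obstacle. The updates may be concentrated on a few players, and merely sending them out can take longer than the update time of Theorem 2.

For the static problem, PRAM simulation gives $\tilde O(1+m/k^2)$ rounds under a balanced edge partition [2]. Latypov, Lenzen, and Uitto [15] recently obtained $\tilde O(1+n/k^2)$ rounds on randomly partitioned, nearly regular graphs. Their algorithm does not track which neighbors are matched, and it relies on near-regularity.

We use several known ideas:

- Arranging the edges in a $\sqrt k\times\sqrt k$ grid is standard in sparse matrix computation [6] and graph processing [12].
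- Keeping logarithmically many copies, placed according to an expander, is due to Upfal and Wigderson [21].
- Treating heavy elements separately is common in parallel query processing [3].
- Our background schedule is in the spirit of Overmars and van Leeuwen [19].
- The matching procedure is a variant of that of Israeli and Itai [13], and its analysis follows [1, 8].

The new ingredient is a way of using copies that cannot be kept up to date. We show that the missing information can always be confined to a few players.

## 2 A Lower Bound for Algorithms with Witnesses

In this section we prove Theorem 1. In both parts, the adversary inserts a random batch into the empty graph. By averaging, we may fix all random bits of the algorithm so that it succeeds with probability at least $2/3$ over the batch. The state after initialization is then fixed too.

Choose $b=O(\beta kT\log n)$ so that, during $T$ rounds, each player has at most $2^b$ possible sequences of received messages and at most $2^b$ possible sequences of sent messages.

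### 2.1 Algorithms Maintaining Invariant 2

The argument in [17] concentrates on one player. We instead involve $h$ players, joined by $q$ disjoint gadgets.

Let $\varepsilon=2^{-11}$. Let $q_0=\Theta(n/k)$ be half the smallest number of vertices at any player, rounded down. Let $h$ be the integer in $[1/\varepsilon,k]$ that is closest to $\lfloor\sqrt{\ell/q_0}\rfloor$, and put $q=\min\{q_0,\lfloor\ell/h^2\rfloor\}$.

If $\lfloor\sqrt{\ell/q_0}\rfloor<1/\varepsilon$, then $q=\lfloor\varepsilon^2\ell\rfloor$. Otherwise $q=q_0$ and $hq\ge\min\{\frac12\sqrt{\ell q_0},\,kq_0\}$. In either case,

$$h^2q\le\ell\qquad\text{and}\qquad hq=\Omega(F).\tag{1}$$

Since $h\le k$, we can make $q$ exceed any desired constant multiple of $\log n$ by choosing $C_0$ large.

**Adversarial Strategy.** For $p\in[h]$ and $j\in[q]$, fix distinct vertices $x_{p,j}$ and $y_{p,j}$ hosted by $P_p$. The vertices with second index $j$ form *gadget* $j$. A *candidate* is a pair $\{x_{p,j},x_{p',j}\}$ with $p\ne p'$.

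The adversary colors each $x_{p,j}$ red with probability $\varepsilon$ and flips a fair coin for each candidate, all independently. It then inserts

- the edge $\{x_{p,j},y_{p,j}\}$ for every red $x_{p,j}$, and
- every candidate whose coin shows heads and that has at least one red endpoint.

These are at most $h^2q\le\ell$ edges. Every red vertex has a neighbor of degree one, and every edge has a red endpoint. This gives the following.

**Fact 1.** *In any maximal matching, all red vertices are matched. In each gadget, the number of matched vertices is at most twice the number of red vertices.*

Call an edge *red* if both endpoints are red, and let $J_p=\{j: x_{p,j}\text{ is red}\}$. Let $\mathsf{Reg}$ be the event that, for all distinct $p,p'\in[h]$,

$$|J_p|\le2\varepsilon q,\qquad|J_p\cap J_{p'}|\le2\varepsilon^2q,$$

and at least $\varepsilon^2q/4$ red edges run between $P_p$ and $P_{p'}$.

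**Lemma 1.** *Event $\mathsf{Reg}$ has probability at least $1-1/n$.*

*Proof.* The three quantities are binomial with means $\varepsilon q$, $\varepsilon^2q$, and $\varepsilon^2q/2$. By Chernoff bounds, each condition fails with probability $e^{-\Omega(\varepsilon^2q)}$. Take a union bound over the at most $3n^2$ conditions. ∎

A witness either hosts an endpoint of its edge and has to learn the state of the other endpoint, or it has to learn the edge itself. To separate these cases, define the following sets, where $p\in[h]$:

- $Y_p$ consists of the vertices $x_{p',j}$ with $p'\ne p$ and $j\in J_p$ that $P_p$ labels as matched.
- $E_p$ consists of the candidates listed by $P_p$ that have no endpoint at $P_p$.
- $E_0$ consists of the candidates listed by $P_{h+1},\dots,P_k$.

Put $z=\lceil\varepsilon^2hq/30\rceil$, and define these events:

- $\mathcal A_p$: we have $|Y_p|\le240z$, and $Y_p$ contains at least $z$ red vertices.
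- $\mathcal B_p$: we have $|E_p|\ge z$, and all coins of $E_p$ show heads.
- $\mathcal B_0$: we have $|E_0|\ge hz$, and all coins of $E_0$ show heads.

**Lemma 2.** *If $\mathsf{Reg}$ occurs and the update succeeds, then one of these $2h+1$ events occurs.*

*Proof.* All listed edges exist, so the conditions on the coins hold. All vertices of $Y_p$ are matched and lie in gadgets with index in $J_p$. Fact 1 and $h\ge1/\varepsilon$ give

$$|Y_p|\le2\Big(|J_p|+\sum_{p'\ne p}|J_p\cap J_{p'}|\Big)\le4\varepsilon q+4\varepsilon^2hq\le8\varepsilon^2hq\le240z.$$

Suppose that none of the events occurs. A red edge that is listed by $P_p$ and has an endpoint at $P_p$ is determined by its other endpoint, which is a red vertex of $Y_p$. Hence each of the first $h$ players lists fewer than $2z$ red edges. The remaining players together list fewer than $hz$.

By Invariant 2, the number of red edges is then less than $3hz\le\varepsilon^2h^2q/10+3h$. But $\mathsf{Reg}$ provides at least $\binom h2\varepsilon^2q/4\ge\varepsilon^2h^2q/9$ red edges. This is a contradiction, because $\varepsilon^2hq>270$. ∎

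**Lemma 3.** *For $p\in[h]$, each of $\mathcal A_p$ and $\mathcal B_p$ has probability at most $2^{b-z}$. Moreover, $\Pr[\mathcal B_0]\le2^{h(b-z)}$.*

*Proof.* Condition on $J_p$, on the colors in all gadgets $j\notin J_p$, and on the coins of the candidates with an endpoint at $P_p$. This determines the input of $P_p$, because for $j\in J_p$ the edges at $x_{p,j}$ do not depend on any other color. The output of $P_p$ is now a function of the messages that it receives. Thus $Y_p$ and $E_p$ each belong to a fixed family of at most $2^b$ sets.

We have not conditioned on the color of any vertex that can belong to $Y_p$. A fixed set of at most $240z$ such vertices contains $z$ red ones with probability at most

$$\binom{240z}{z}\varepsilon^z\le(240e\varepsilon)^z\le2^{-z}.$$

Likewise, a fixed set of at least $z$ candidates with no endpoint at $P_p$ shows only heads with probability at most $2^{-z}$. A union bound over each family proves the first claim.

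For the second claim, drop the conditioning. Players $P_{h+1},\dots,P_k$ see no update, so their outputs are determined by the messages that $P_1,\dots,P_h$ send. This leaves at most $2^{hb}$ possibilities for $E_0$. Each one of size at least $hz$ shows only heads with probability at most $2^{-hz}$. ∎

If $b\le z/2$, then Lemmas 1–3 bound the success probability by $1/n+(2h+1)2^{-z/2}<2/3$. Therefore $b>z/2=\Omega(F)$ by (1), which proves Part 1.

### 2.2 Algorithms Maintaining Invariant 1

Choose a player $P$ with at most $n/2$ vertices, and let $w$ be one of them. Put $q=\lfloor\min\{\ell/2,n/4\}\rfloor$, and fix distinct vertices $x_1,y_1,\dots,x_q,y_q$ that $P$ does not host. The adversary inserts all edges $\{w,x_j\}$. It also inserts $\{x_j,y_j\}$ for each $j$ in a uniformly random set $J\subseteq[q]$.

The input of $P$ does not depend on $J$. Under Invariant 1, player $P$ outputs the set of indices $j$ for which $x_j$ is matched. This set consists of $J$ and at most one further index. Each of the at most $2^b$ possible outputs is thus correct for at most $q+1$ choices of $J$. It follows that $2^b(q+1)\ge\frac23\cdot2^q$, and so $b=\Omega(q)$. This completes the proof of Theorem 1.

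## 3 An Algorithm for Large Batches

We begin with two communication tools. Both rest on Lenzen's routing theorem [16]: in a $k$-node clique with links of $O(\log k)$ bits, any collection of $O(\log k)$-bit messages can be delivered deterministically in $O(1)$ rounds, provided that each node is the source and the destination of at most $k$ of them.

**Lemma 4 (Routing).** *If every player has to send and receive at most $W$ words, then they can be delivered in $O(1+\frac W{\beta k})$ rounds. The players need not know $W$.*

*Proof.* The players compute the maximum load $W$ in two rounds. For each source and destination, split the words into packets of $\lceil W/k\rceil$ words. The one packet that may be incomplete is sent directly.

Each player is the source and the destination of at most $k$ full packets. Cut these into pieces of $\lceil\log k\rceil$ bits. For each $i$, the $i$-th pieces form an instance of Lenzen's problem. There are $O(\lceil W/k\rceil\frac{\log n}{\log k})$ instances, and $\Omega(\beta\frac{\log n}{\log k})$ of them can run simultaneously. ∎

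A *team* is a set of players. The next lemma extends the $\mathsf{Spreading}$ procedure of [17], which is the case of a single team containing everyone.

**Lemma 5 (Multicast).** *Consider at most $k$ publicly known teams, with each player in at most $\rho$ of them. Suppose that at most $W$ words are addressed to each team, and that each player is the source of at most $\rho W$ words. Then every word can be delivered to all members of its team in $O\big(1+\frac{\rho(W+k)}{\beta k}\big)$ rounds.*

*Within the same time, each member can give a one-word reply to each word, and the source can obtain a prescribed one-word function of these replies. The function may be randomized.*

*Proof.* Give each team its own coordinator. The players tell each coordinator how many words they have for its team, and receive prefix sums in return. This numbers the words of each team consecutively.

Distribute these words cyclically among the members of the team, who act as relays. Each relay forwards its words to the whole team, collects the replies, and returns the function values to the sources. In a team of size $s$, a relay forwards at most $s\lceil W/s\rceil\le W+k$ words. In each stage, every player therefore sends and receives at most $\rho(W+k)$ words, and Lemma 4 applies. ∎

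### 3.1 High-level Overview

The expensive part of repairing a matching is finding free neighbors. If the edges were stored in a $\sqrt k\times\sqrt k$ grid of players, each vertex would only have to contact one row and one column. The difficulty is to get the edges there. The adversary can give a few players more updates than they can send out. Since it knows the grid, it can also aim the updates at a few cells.

We allow the grid to fall behind. Ignore logarithms for the moment, and suppose that each player handles $c$ words per batch. Our schedule ensures that only about $\ell/c$ senders, rows, and cells are behind at any time, however long the execution has lasted. With $O(\log k)$ grids, all edges that lack a usable copy have an endpoint at one of about $\ell/c$ *exceptional* players.

These players broadcast the states of all their vertices, which amounts to $N\ell/c$ words. Their edges need not be sent anywhere, because the host of the other endpoint already knows them. Balancing $c$ against $N\ell/c$ gives $c=\sqrt{\ell N}$.

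**Keys and Steps.** We now state precisely what the grids provide. A *key* is a vertex, or a pair of vertices with different hosts. The *value* of a vertex is its state, matched or free. The value of a pair says whether it is an edge. The *default* values are "free" and "no edge". A vertex is *owned* by its host, and a pair by the host with the smaller index.

The execution contains a sequence of *steps* $t=0,1,2,\dots$, numbered across all batches. Values change only between steps. At the start of a step, the owners *touch* at most $\lambda$ pairs and at most $\lambda$ vertices in total. A step is *complete* if every key has either had its default value throughout, or has been touched since it took on its current value.

**Lemma 6.** *Let $N\le\lambda\le5nk$. There is a protocol that takes $O\big(\frac{\sqrt{\lambda N}}{\beta k}\log^3n+\log^2n\big)$ rounds per step and guarantees the following in every complete step:*

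*(a) Every edge has a witness.*

*(b) For each vertex $u$ touched in this step, its host obtains a uniformly random free neighbor of $u$, or learns that there is none. Conditioned on the execution before the step, these samples are independent.*

Sections 3.2–3.4 prove Lemma 6. They use the parameters

$$g=\lfloor\sqrt k\rfloor,\qquad r=2\lceil\log k\rceil+2,\qquad L=\lceil2\log n\rceil,\qquad c=\big\lceil CL\sqrt{\lambda N}\big\rceil,$$

where $C$ is a sufficiently large constant. Note that $N\le c$ and $rg\le k$.

### 3.2 The Grids

We use $r$ maps $\pi_1,\dots,\pi_r:[k]\to[g]$. For each $i\in[r]$, *grid* $i$ has the *groups* $(i,a)$ and the *cells* $(i,a,a')$, where $a,a'\in[g]$.

Player $P_p$ and its vertices *belong* to group $(i,\pi_i(p))$. For $p<p'$, the pair of players $\{P_p,P_{p'}\}$ belongs to cell $(i,\pi_i(p),\pi_i(p'))$, and so does every pair of vertices with these two hosts.

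The $g^2\le k$ cells of a grid are run by distinct players. The team of group $(i,a)$ consists of the players that run a cell $(i,a,\cdot)$ or $(i,\cdot,a)$. Each player thus runs at most $r$ cells and lies in at most $2r$ teams.

**Lemma 7.** *The maps can be chosen so that the following hold for every integer $s\ge1$.*

*(a) If $s\le g/2^{12}$ and $Z$ is a set of at most $rs/6$ groups, then fewer than $s$ players have at least $r/3$ of their groups in $Z$.*

*(b) If $s\le g^2/2^{12}$ and $Z$ is a set of at most $rs/6$ cells, then there are no $s$ disjoint pairs of players that each have at least $r/3$ of their cells in $Z$.*

*Proof.* Choose all values $\pi_i(p)$ independently and uniformly. Fix a sequence of $s$ distinct players in case (a), or of $s$ disjoint pairs in case (b). Each of these objects has one *location* in each grid, namely its group or its cell. By disjointness, the $rs$ locations are independent and uniform in their grids.

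Reveal the locations one at a time, and call a location a *repeat* if it has appeared before. Given the earlier locations, a repeat has probability at most $2^{-12}$. The probability of at least $rs/6$ repeats is therefore at most $2^{rs}\cdot2^{-12rs/6}=2^{-rs}$.

In each case there are at most $k^{2s}$ sequences, and

$$2\sum_{s\ge1}k^{2s}2^{-rs}\le2\sum_{s\ge1}4^{-s}<1.$$

So there are maps for which every such sequence has fewer than $rs/6$ repeats. If each object of a sequence had at least $r/3$ locations in $Z$, then $|Z|>rs/3-rs/6=rs/6$, a contradiction. ∎

All players use the lexicographically first such maps, which they compute locally.

### 3.3 Updating the Copies

Each cell stores a value for each of its pairs. Each member of the team of a group stores a value for each vertex of that group. A *record* consists of a key, its hosts, and the value of the key **at the time the record is sent**. Stored values start at their defaults and are overwritten by arriving records.

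For $0\le j\le L$, a *block of level $j$* is a set of steps of the form $\{a2^j,\dots,(a+1)2^j-1\}$. Let $K(B)$ be the set of keys touched during a block $B$ of level $j$.

- A player is *heavy for $B$* if it owns more than $2^jc$ pairs of $K(B)$.
- A cell or group is *heavy for $B$* if more than $2^jc$ keys of $K(B)$ belong to it.

In the last step of $B$, the players determine and announce everything that is heavy for $B$. They *transmit* $B$ during this step and the following $2^j-1$ steps:

1. Each non-heavy player sends a record for each of its pairs in $K(B)$ to all non-heavy cells of that pair.
2. Each player sends a record for each of its vertices in $K(B)$ to the teams of all non-heavy groups of that vertex.

A player with $x$ keys for a given cell or group sends $\lceil x/2^j\rceil$ of them per step, until none remain. All levels run concurrently. In each step, at most one block per level is being transmitted.

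A block of level $j<L$ is *recent* in step $t$ if its last step lies in $(t-2^{j+2},t]$. There are at most $4L$ recent blocks. A player, cell, or group is *marked* if it is heavy for some recent block. All players know the marks.

**Lemma 8.** *After the transmissions of a complete step $t$, the following hold.*

*(a) Every member of the team of an unmarked group stores the correct state of all vertices of that group.*

*(b) Every unmarked cell stores the correct value of each of its pairs whose owner is unmarked.*

*Proof.* Consider a key and a recipient as in the statement. If the key has always had its default value, the stored value is correct. Otherwise, the key was touched in some step $\tau\le t$ and has not changed since. All its records sent in steps $\tau,\dots,t$ carry the current value. It suffices to show that one of them went to the recipient.

Let $B_j$ be the block of level $j$ that contains $\tau$. Take the largest $j$ such that the transmission of $B_j$ has finished by step $t$. Such a $j$ exists, because $B_0$ is transmitted in step $\tau$.

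If $j=L$, nothing is heavy for $B_j$, since $2^Lc\ge n^2$. If $j<L$, the transmission of $B_{j+1}$ has not finished, although it finishes by step $\tau+2^{j+2}-2$. Hence $\tau>t-2^{j+2}$. The last step of $B_j$ lies in $[\tau,t]$, so $B_j$ is recent.

In both cases, nothing unmarked is heavy for $B_j$. The record was therefore sent during the transmission of $B_j$, which began no earlier than step $\tau$. ∎

### 3.4 Exceptional Players

**Lemma 9.** *From the marks, all players can compute the same set $X$ of $O(\sqrt{\lambda/N})$ players with the following properties. Every marked player is in $X$. For any two distinct players outside $X$, there is a grid in which their groups and their common cell are all unmarked.*

*Proof.* Define

$$s_1=\big\lceil24L\min\{\lambda,n\}/c\big\rceil,\qquad s_2=\big\lceil24L\lambda/c\big\rceil.$$

During a block of level $j$, at most $2^j\lambda$ pairs and at most $2^j\min\{\lambda,n\}$ vertices are touched. Each key has one owner and belongs to $r$ cells or groups. Summing over the at most $4L$ recent blocks, we find at most $4L\lambda/c$ marked players, at most $rs_1/6$ marked groups, and at most $rs_2/6$ marked cells.

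From $n\le Nk$ and $\lambda\le5nk$ we get

$$\min\{\lambda,n\}\le\sqrt{\lambda n}\le\sqrt k\cdot\sqrt{\lambda N},\qquad\lambda\le\sqrt5\,k\cdot\sqrt{\lambda N}.$$

For large $C$ and $k$, this gives $s_1\le g/2^{12}$ and $s_2\le g^2/2^{12}$. Thus Lemma 7 applies.

Call a player *bad* if at least $r/3$ of its groups are marked. Call a pair of players *bad* if at least $r/3$ of its cells are marked. Greedily select a maximal family of disjoint bad pairs, in lexicographic order. Let $X$ consist of the marked players, the bad players, and the members of the selected pairs. By Lemma 7 and $\lambda\ge N$,

$$|X|\le4L\lambda/c+s_1+2s_2=O\big(\sqrt{\lambda/N}\big).$$

Two players outside $X$ are not bad, and by maximality they do not form a bad pair. Each of the three requirements therefore fails in fewer than $r/3$ grids, so some grid satisfies all of them. ∎

*Proof of Lemma 6.* In each step, the players perform the transmissions of Section 3.3 and compute $X$. The players in $X$ then send the states of all their vertices to everyone. This involves $|X|N=O(c)$ words.

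**Witnesses.** Suppose that the step is complete. We assign the edges with hosts $P$ and $Q$ as follows.

1. If $P=Q$, they are assigned to this player.
2. If exactly one of $P,Q$ is in $X$, they are assigned to the other one. If both are in $X$, they are assigned to the one with the smaller index.
3. Otherwise, they are assigned to the cell of $\{P,Q\}$ in the first grid provided by Lemma 9.

In the first two cases, the chosen player knows the edges because it is one of their hosts. It knows the states of its own vertices and of all vertices hosted in $X$.

In the third case, the owner and the cell are unmarked. By Lemma 8(b), the cell knows exactly which edges run between $P$ and $Q$. The player running the cell belongs to the teams of both groups, so it knows the states of the endpoints by Lemma 8(a).

Every player can evaluate the assignment rule, and each edge is assigned exactly once. This proves (a).

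**Sampling.** Let $u$ be a touched vertex with host $P$. For a set of edges at $u$, its *summary* consists of the number of free neighbors that these edges lead to, together with a uniformly random one of them, if there is any. Summaries of disjoint sets are merged by adding the counts and choosing one sample with probability proportional to its count. The result is a summary of the union.

If $P\in X$, all edges at $u$ are assigned by rules 1 and 2. Player $P$ sends $u$ to all players, and each replies with a summary of the edges at $u$ assigned to it.

If $P\notin X$, it summarizes the edges assigned by rules 1 and 2 itself. Every other edge at $u$ is assigned to a cell whose player lies in the team of an unmarked group $(i,a)$ of $P$, in the same grid $i$. Player $P$ sends $u$ to each of these teams. Each member replies with a summary of the edges at $u$ assigned to its cell in grid $i$.

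In both cases, every edge at $u$ is counted once. Merging the summaries with fresh randomness proves (b).

**Running Time.** To find what is heavy for a block, each player reports its counts to the cells and to one fixed member of the team of each of its groups. The outcomes are then announced to all. This takes $O(r)$ words per link and block, and hence $O(rL)$ rounds per step.

Now fix a step, a level $j$, and a grid. A non-heavy player sends at most $\sum\lceil x/2^j\rceil\le c+k$ pair records, where the sum is over the cells. Summing over the senders instead shows that a non-heavy cell or group receives at most $c+k$ records.

We can thus deliver all pair records of the step by Lemma 4, with $W=r(L+1)(c+k)$. For the vertex records we use Lemma 5, with $\rho=2r$ and $W=(L+1)(c+k)$. Its condition on the sources holds because $N\le c$.

The block $\{t\}$ is recent in step $t$, so an unmarked group contains at most $c$ vertices touched in this step. Each team of a group therefore receives at most $c$ sampling requests, and each player issues at most $rN\le rc$. The states and requests from $X$ amount to $O(c)$ words for the team of all players. Lemma 5 handles both, including the merging of the replies.

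The total is

$$O\Big(\frac{rL(c+k)}{\beta k}+rL\Big)=O\Big(\frac{\sqrt{\lambda N}}{\beta k}\log^3n+\log^2n\Big)$$

rounds. This bound does not depend on the step being complete. ∎

### 3.5 Repairing the Matching

When a batch arrives, the hosts remove the deleted edges from the matching. Let $U$ be the set of endpoints of updated edges, so that $|U|\le2\ell$. An edge with two free endpoints is either new or has an endpoint that just lost its partner. Every such edge thus has an endpoint in $U$.

Set $\lambda=5\ell$. The players repeat the following iteration.

1. **Sampling.** Execute one step of Lemma 6. Touch all vertices of $U$ and all vertices matched in the previous iteration. In the first iteration, also touch the updated pairs.
2. **Termination.** If no free vertex of $U$ has a free neighbor, stop. This test takes one round.
3. **Proposing.** Each free vertex of $U$ that has a free neighbor becomes a *proposer* with probability $1/2$. A proposer proposes to its sampled neighbor.
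4. **Accepting.** Each non-proposer that is the target of at least one proposal accepts one of them. The accepted edges join the matching.

Each new matching edge has an endpoint in $U$, so a step touches at most $4\ell$ vertices and $\ell$ pairs. Every change of a value is followed by a touch in the next step. If the graph was initially empty, all steps are therefore complete.

On termination the matching is maximal. No value has changed since the last step, so Lemma 6(a) gives Invariant 2.

**Lemma 10.** *W.h.p., the update ends after $O(\log n)$ iterations.*

*Proof.* For $u\in U$, let $d(u)$ be its number of free neighbors if $u$ is free, and $0$ otherwise. Let $d'(u)$ be the same quantity one iteration later. It never exceeds $d(u)$, so assume $d(u)>0$.

Condition on $u$ being a proposer, and on the coins and samples of all other vertices. Among the free neighbors of $u$, let $\alpha_1$ be the fraction that are non-proposers and receive a proposal from another vertex. Let $\alpha_2$ be the fraction that are non-proposers and receive no such proposal.

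Neighbors of the first kind become matched in any case. With probability $\alpha_2$, vertex $u$ picks a neighbor of the second kind and becomes matched itself. The conditional expectation of $d'(u)$ is thus at most

$$(1-\alpha_1)(1-\alpha_2)\,d(u)\le\Big(1-\frac{\alpha_1+\alpha_2}2\Big)d(u).$$

Each neighbor is a non-proposer with probability at least $1/2$, so $\mathbf E[\alpha_1+\alpha_2]\ge1/2$. Since $u$ proposes with probability $1/2$, we obtain $\mathbf E[d'(u)]\le\frac78d(u)$.

After $i$ iterations, the expectation of $\sum_{u\in U}d(u)$ is at most $n^2(7/8)^i$. Markov's inequality completes the proof. ∎

It remains to deliver the proposals. They cannot be sent directly, since all their targets may have the same host.

**Lemma 11.** *W.h.p., proposing and accepting take $O(\frac N{\beta k}+\log n)$ rounds per iteration.*

*Proof.* Each player first discards all but one of its proposals to each target. At most $k$ proposals per target remain, and at most $n$ in total.

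Player $P_1$ draws independent uniform shifts $\sigma_1,\dots,\sigma_{\lceil n/k\rceil}\in[k]$ and sends them to everyone by Lemma 5. The proposals to vertex $w$ go to the relay with index $1+((w+\sigma_{\lceil w/k\rceil})\bmod k)$.

Among the vertices that share a shift, a given relay serves at most one. Its load is therefore a sum of independent variables in $[0,k]$, with total mean at most $n/k$. By a Chernoff bound, all loads are $O(n/k+k\log n)$ w.h.p.

Each relay forwards one proposal per target to the host of that target. The host answers the proposer if the target accepts. In these two transfers, each player sends and receives at most $N$ words. Lemma 4 gives the claimed time. ∎

### 3.6 Completing the Proof of Theorem 2

Suppose first that the graph is initially empty. The initialization consists of computing $N$, which takes one round. Lemmas 6, 10, and 11 give the first bound of the theorem.

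Lemmas 8 and 9 hold for every sequence of touches, and all random choices used for a batch are made after that batch is fixed. The bound therefore holds against the adaptive adversary.

For the second bound, run the iterations of Section 3.5 without the grids. All players store the states of all vertices, and all state changes and proposals are sent to everyone by Lemma 5. Each host can then sample free neighbors locally. An iteration involves $O(\min\{\ell,n\})$ such words, so Lemma 10 gives the bound. This *direct* variant maintains Invariant 1, and hence Invariant 2.

Finally, suppose that the initial graph has $m>0$ edges. The direct variant, started with the empty matching and with $U$ containing all vertices, computes a maximal matching in $O(\lceil\frac n{\beta k}\rceil\log n)$ rounds w.h.p. The players also number the initial edges between different hosts consecutively, by exchanging how many of them each player owns.

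During the warm-up, we repair the matching with the direct variant. Alongside it we execute the steps of Section 3.5 and ignore their samples. In the first step of each warm-up batch, we additionally touch the next $\ell$ initial edges and the next $\ell$ vertices. This stays within the limit $\lambda=5\ell$.

After $\lceil\max\{m,n\}/\ell\rceil$ batches, every key with a non-default initial value has been touched. All later steps are complete, and the direct variant is no longer needed. ∎

## 4 Unrestricted Algorithms and Static Maximal Matching

Theorem 1 leaves open whether an algorithm without witnesses can be faster. We close by showing what such an algorithm would imply.

In the *static $(h,q)$-problem*, each of $h$ players hosts $q$ vertices of a graph with at most $h^2q$ edges. The players must compute a maximal matching, and the cost is the total number of bits sent over point-to-point links. There are two simple protocols of cost $\tilde O(h^2q)$. One collects all edges at a single player. The other is the direct variant above, which sends the states of the $hq$ vertices to all $h$ players.

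**Theorem 3.** *Let $4n/k\le\ell\le nk$ and $\gamma\ge1$. Suppose that some algorithm, started on the empty graph, has update time at most $\frac{\sqrt{\ell n/k}}{\gamma\beta k}$ with probability at least $2/3$ against the adaptive adversary. Put $q=\lfloor n/k\rfloor$ and $h=\min\{k,\lfloor\sqrt{\ell/q}\rfloor\}$. Then the static $(h,q)$-problem has a public-coin protocol with success probability at least $2/3$ and cost $O(h^2q\log n/\gamma)$.*

*Proof.* Take a partition with $q$ or $q+1$ vertices per player. Identify the $h$ static players with $P_1,\dots,P_h$, and let the first of them also simulate $P_{h+1},\dots,P_k$. The initialization does not depend on the static input. With public coins, every player can simulate it locally.

Present the static graph as one batch of at most $h^2q\le\ell$ insertions, and simulate the update for the stated number $T$ of rounds. Only messages from or to $P_1,\dots,P_h$ have to be transmitted. They contain $O(h\cdot\beta kT\log n)$ bits. Since $hq=\Theta(\sqrt{\ell n/k})$, this is $O(h^2q\log n/\gamma)$. ∎

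We know of no protocol for general graphs that improves on both simple protocols by a polynomial factor. For $q=1$, this is essentially the question on the message complexity of maximal matching in the congested clique raised in [17]. For nearly regular graphs, savings of this kind were obtained in [15]. Unless they extend to general graphs with many vertices per player, Theorem 2 cannot be polynomially improved for large batches, even without witnesses.
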